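\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\let\hat\widehat
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\widehat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\Id}{\mathrm{Id}}

\title{A Short Proof of the Oracle Inequality\\ for Graph-Valued Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Go-CART estimator of Liu, Chen, Lafferty and Wasserman fits a sparse
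Gaussian graphical model on each leaf of a dyadic tree. Its main guarantee is
an oracle inequality for the excess log-likelihood risk. We give a short,
self-contained proof of this inequality, with the original penalty and
constants. On each leaf, the rescaled losses that matter lie in the convex hull
of at most $16p^2$ explicit functions, so one Chernoff bound suffices. The
argument also closes a gap in the original proof, which uses a two-sided bound
on all log-determinants although only an upper bound is assumed. Read
literally, the original statement fails when the $\ell_1$ radii of the leaves
are very unequal. We exclude this by a condition that is weaker than the bound
used in the original proof and is automatic for equal radii. The inequality for
the held-out estimator follows at once.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $X\in[0,1]^d$ be a covariate and let $Y\in\mathbb{R}^p$ be a response.
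Graph-valued regression asks how the conditional independence graph of $Y$
changes with $X$. For this problem \citet{LCLW} introduced Go-CART, which
divides $[0,1]^d$ into dyadic rectangles, fits a mean and an
$\ell_1$-constrained precision matrix on each, and selects the partition by
penalized likelihood. Their main result, Theorem~4.1 of that paper, says that
the risk of the estimator exceeds the best risk on any tree by at most twice
the penalty of that tree.

The original proof, which is the only one we know of, splits the difference
between empirical and true risk into a log-determinant part and a quadratic
part, and splits the latter into four more. It applies Bernstein's inequality
to three of the five pieces and Hoeffding's inequality to the other two. The
resulting tail bounds are then inverted and recombined.

We replace these five estimates by one. After rescaling, a Gaussian loss whose
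constant term is at most $a$ in absolute value is a convex combination of the
functions
\[
\pm(Y_k\pm B)(Y_\ell\pm B)\pm a,\qquad 1\le k,\ell\le p,
\]
where $B$ bounds the entries of the mean. A single Chernoff bound for this
finite family controls the mean, the precision matrix and the log-determinant
together. No concentration theorem is quoted.

This already yields everything that the original argument establishes. That
argument, however, treats the log-determinant as bounded, and on the parameter
sets of Go-CART it is not. One further paragraph, with no further probability
estimate, shows that it is bounded at the minimizers.

Section~\ref{sec:earlier} reviews earlier work, and Section~\ref{sec:gocart}
defines the estimators. Section~\ref{sec:theory} states the oracle inequalities
and compares our hypotheses with the original ones.
Section~\ref{sec:examples} shows by example why the original statement needs
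to be qualified. The proofs are in the appendix.

\section{Oracle Inequalities for Penalized Estimators}
\label{sec:earlier}

Three lines of earlier work bear on the proof.

\vskip5pt\noindent
{\bf Complexity Regularization.} Sharing the failure probability among models
according to their code lengths, and turning the resulting deviation bound into
an oracle inequality, is the method of \citet{Barron}; see also \citet{BC}. It
was developed for dyadic trees by \citet{SN}. We keep this outer frame, and our
closing chains of inequalities are those of \citet{LCLW}. Inside it we use two
textbook devices \citep[Chapter~2]{BLM}: expanding a moment generating function
in a power series, as in the proof of Bernstein's inequality, and bounding the
exponential of a maximum by a sum of exponentials.

\vskip5pt\noindent
{\bf $\ell_1$-Constrained Estimators.} Reducing a supremum over an $\ell_1$
ball to finitely many empirical moments is the idea behind the risk bounds of
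\citet{JN} and \citet{GR}. \citet{LCLW} use it, in the form of H\"older's
inequality, for the precision matrix. Our convex hull extends it to the whole
loss. That optimality keeps an $\ell_1$-regularized precision matrix away from
singularity is also familiar: \citet{BAE} derive a priori bounds on the
condition number of the solution.

\vskip5pt\noindent
{\bf Partition Estimators.} \citet{CL} prove oracle inequalities for
partition-based conditional density estimators by means of bracketing entropy.
They bound a divergence smaller than the Kullback--Leibler divergence, in
expectation and with leading constant greater than one. \citet{XGT} treat
non-dyadic trees under squared error and zero-one loss, using localized
Rademacher complexity. Neither result contains the inequality considered here.

\section{Graph-Optimized CART}
\label{sec:gocart}

The data are $n$ independent copies of $(X,Y)$, and $\En$ denotes the average
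over them. For $A\subset\cX=[0,1]^d$ we write $I_A=I(X\in A)$ and
$\pi_A=\PP(X\in A)$. The determinant of $\Omega$ is $|\Omega|$, and
$\|\Omega\|_1=\sum_{k,\ell}|\Omega_{k\ell}|$. The estimators in this section
are those of \citet{LCLW}.

\subsection{Dyadic Partitioning Trees}

A dyadic partitioning tree is grown from $\cX$ by repeatedly halving a
rectangle along one coordinate. Given a power of two $N$, let $\cT_N$ be the
finite set of such trees in which all side lengths are at least $1/N$. The
leaves of $T$ form a partition $\Pi(T)=\{\cX_1,\dots,\cX_{m_T}\}$. We fix any
code lengths $[[T]]>0$ that obey Kraft's inequality
\begin{equation}\label{eq:kraft}
\sum_{T\in\cT_N}2^{-[[T]]}\le1 .
\end{equation}
Leaves of probability zero are allowed. We let $\pi_{\min}$ be the smallest
\emph{nonzero} value of $\pi_A$ among the leaves $A$ of the trees in $\cT_N$.

\subsection{Risk Minimization Estimators}

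Given $B>0$ and radii $L_{j,n}>0$, the parameters on the $j$th leaf range over
\[
M=\{\mu\in\mathbb{R}^p:\|\mu\|_\infty\le B\},\qquad
\Lambda_j=\{\Omega=\Omega^T\succ0:\|\Omega\|_1\le L_{j,n}\}.
\]
Put $L_n=\max_{j\le m_T}L_{j,n}$; this may depend on $T$. For
$\theta=(\mu_j,\Omega_j)_{j\le m_T}$ in
$\cM_T=\prod_{j\le m_T}(M\times\Lambda_j)$, the risk is
\[
R(T,\theta)=\sum_{j=1}^{m_T}
\E\Bigl[\bigl\{(Y-\mu_j)^T\Omega_j(Y-\mu_j)-\log|\Omega_j|\bigr\}\,
I_{\cX_j}\Bigr].
\]
We call the expression in braces the loss. The empirical risk
$\hat R(T,\theta)$ is defined with $\En$ in place of $\E$. Both risks attain
their minima on $\cM_T$, because the parameter sets are bounded and each
summand either vanishes identically or is continuous and tends to infinity as
$|\Omega_j|\to0$.

\begin{definition}\label{def:pen}
A \emph{penalized Go-CART estimator} is any minimizer $(\hat T,\hat\theta)$ of
$\hat R(T,\theta)+\pen(T)$ over $T\in\cT_N$ and $\theta\in\cM_T$.
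\end{definition}

\begin{definition}\label{def:out}
Divide the data into halves $\cD_1$ and $\cD_2$. For each $T$, let
$\hat\theta_T$ minimize the empirical risk on $\cD_1$. A \emph{held-out Go-CART
estimator} is any pair $(\hat T,\hat\theta_{\hat T})$ in which $\hat T$
minimizes $\hat R_{\rm out}(T,\hat\theta_T)$, the empirical risk on $\cD_2$.
\end{definition}

\section{Theoretical Properties}
\label{sec:theory}

The oracle risk is $R^*=\inf_{T\in\cT_N}\inf_{\theta\in\cM_T}R(T,\theta)$. We
work under two assumptions.

\begin{assumption}\label{as:radii}
There is a real number $\kappa_n$, common to all trees, such that
\[
\Bigl|\,\sup_{\Omega\in\Lambda_j}\log|\Omega|-\kappa_n\Bigr|\le L_n
\qquad\text{for all } T\in\cT_N \text{ and } j\le m_T .
\]
\end{assumption}

Since $|\Omega|^{1/p}\le\operatorname{tr}(\Omega)/p\le\|\Omega\|_1/p$, the
supremum is attained at $(L_{j,n}/p)\Id$ and equals $p\log(L_{j,n}/p)$, which
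is at most $L_n$. So the assumption always holds if the radii are equal. It
also holds, with $\kappa_n=0$, whenever every $\Lambda_j$ contains the identity
matrix.

\begin{assumption}\label{as:moments}
Put $Z_k(A)=Y_kI_A-\E(Y_kI_A)$ and
$Z_{k\ell}(A)=Y_kY_\ell I_A-\E(Y_kY_\ell I_A)$. There are constants
$M_1,M_2,v_1,v_2$ such that, for all $k,\ell$, all measurable $A\subset\cX$ and
all integers $r\ge2$,
\[
\E|Z_k(A)|^r\le\tfrac12\,r!\,M_1^{r-2}v_1,\qquad
\E|Z_{k\ell}(A)|^r\le\tfrac12\,r!\,M_2^{r-2}v_2 .
\]
\end{assumption}

Below, $C=8\sqrt{v_2}+8B\sqrt{v_1}+B^2+1$ is the constant $C_1+1$ of
\citet{LCLW}, and $c>0$ is a constant that depends only on $B,M_1,M_2,v_1,v_2$.

\begin{theorem}\label{thm:pen}
Let Assumptions~\ref{as:radii} and~\ref{as:moments} hold. For $\delta\in(0,1)$,
set
\[
\pen(T)=L_nm_T\,\epsilon_T,\qquad
\epsilon_T=C\sqrt{\frac{[[T]]\log2+2\log p+\log(48/\delta)}{n}} .
\]
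Suppose that $n$ is large enough that, for every $T\in\cT_N$,
\begin{equation}\label{eq:large}
\text{\rm(i)}\quad\epsilon_T\le c,\qquad\qquad
\text{\rm(ii)}\quad 4m_T\epsilon_T<\pi_{\min}.
\end{equation}
Then, with probability at least $1-\delta$, every penalized Go-CART estimator
satisfies
\begin{equation}\label{eq:oracle}
R(\hat T,\hat\theta)-R^*\le\inf_{T\in\cT_N}
\Bigl\{2\,\pen(T)+\inf_{\theta\in\cM_T}\bigl(R(T,\theta)-R^*\bigr)\Bigr\}.
\end{equation}
If each $\Lambda_j$ is replaced by a nonempty closed subset on which
$\bigl|\log|\Omega|\bigr|\le L_n$, then the same conclusion holds without
Assumption~\ref{as:radii} and without {\rm(ii)}.
\end{theorem}

The same argument gives Theorem~4.2 of \citet{LCLW}, whose constant
$C_2+\sqrt2$ equals $\sqrt2\,C$.

\begin{theorem}\label{thm:out}
Suppose that the hypotheses of either part of Theorem~\ref{thm:pen} hold, with
$\epsilon_T$ computed from $(n/2,\delta/8)$ in place of $(n,\delta)$. Set
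\[
\phi_n(T)=\sqrt2\,C\,L_nm_T
\sqrt{\frac{[[T]]\log2+2\log p+\log(384/\delta)}{n}} .
\]
Then, with probability at least $1-\delta$, every held-out Go-CART estimator
satisfies
\[
R(\hat T,\hat\theta_{\hat T})-R^*\le\inf_{T\in\cT_N}
\Bigl\{3\phi_n(T)+\inf_{\theta\in\cM_T}\bigl(R(T,\theta)-R^*\bigr)\Bigr\}
+\phi_n(\hat T).
\]
\end{theorem}

The estimators, the penalties, the conclusions and
Assumption~\ref{as:moments} are exactly the original ones. We use neither
Gaussianity nor the original requirement $L_n=o(\sqrt n)$.

Condition \eqref{eq:large} makes explicit the phrase ``for sufficiently large
$n$'' in the original statements. Fix $\delta$, the constants, the coded family
$\cT_N$ and an arbitrary law for $X$. Then \eqref{eq:large} holds for all large
$n$ provided that $\log p=o(n)$, however the radii and the law of $Y$ given $X$
vary with $n$. The original proof also needs (i), when it discards the linear
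term in Bernstein's inequality for all trees at once.

Assumption~\ref{as:radii} is a correction. \citet{LCLW} assume only that
$\log|\Omega|\le L_n$ on $\Lambda_j$, which is always true, but their estimate
of the term $A_2$ uses $\bigl|\log|\Omega|\bigr|\le L_n$. This cannot hold on
all of $\Lambda_j$, and neither can the uniform bound $|\hat R-R|\le\pen(T)$
deduced from it. To see this, replace $\Omega_j$ by $s\Omega_j$ on a leaf whose
empirical and true probabilities differ, and let $s\downarrow0$.

There are thus two ways to read the original theorem, and
Theorem~\ref{thm:pen} covers both. If the two-sided bound is meant as a
constraint on the parameters, then the last sentence of Theorem~\ref{thm:pen}
is the original result, with nothing added. If the sets $\Lambda_j$ are taken
as defined, then the statement is false without some condition on the radii
(Section~\ref{sec:radii}). For our condition it is enough that \emph{one}
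matrix in each $\Lambda_j$ obey the bound that the original proof applies to
all of them. Moreover, the proof remains valid if $L_n$ is increased in both
the assumption and the penalty, and in this way it applies to arbitrary radii.

\section{Examples}
\label{sec:examples}

These examples show that neither Assumption~\ref{as:radii} nor condition (ii)
can be deleted from the first part of Theorem~\ref{thm:pen}. They are not used
in the proofs. In both, $p=1$, the code is fixed, and $Y$ given $X$ is centered
Gaussian with variance $1$ or $e^2$. The assumptions as printed in \citet{LCLW}
hold with constants independent of $n$, and $\max_T\pen(T)\to0$. In particular,
the right side of \eqref{eq:oracle} tends to zero.

\subsection{Unequal Radii}
\label{sec:radii}

Let $d=N=2$. Let $X$ be uniform on the two points $u=(\frac14,\frac34)$ and
$w=(\frac34,\frac14)$, and let the variance of $Y$ be $1$ at $u$ and $e^2$ at
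$w$. Number the leaves of each tree from left to right, and take $L_{2,n}=1$
and $L_{j,n}=e^{-n}$ for $j\ne2$. The loss is then nonnegative on the second
leaf and at least $n$ on any other. No second leaf contains both points. Of the
two trees with two leaves, one, $T_u$, has $u$ in its second leaf, and the
other, $T_w$, has $w$ there.

Taking $\mu_j=0$ and $\Omega_j=L_{j,n}$ on $T_u$ shows that
$R^*\le(n+1+e^{2-n})/2$. Any tree with $w$ in its second leaf has risk at least
$(n+3)/2$, since $e^2\omega-\log\omega\ge3$ for $\omega>0$. Its excess risk is
therefore at least $1-o(1)$.

Let $n_u$ and $n_w$ count the observations at the two points. A tree that does
not have $w$ in its second leaf has empirical risk at least $n_w$, whereas
$T_w$ achieves at most $n_u+\En Y^2$. By the central limit theorem, the event
$n_w-n_u>\En Y^2+\pen(T_w)$ has probability tending to $1/2$. On this event
$\hat T$ has $w$ in its second leaf. Hence, for any $\delta<1/2$, the
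conclusion of Theorem~\ref{thm:pen} fails for all large $n$.

\subsection{Rare Cells}

Let $d=1$ and $N=4$, and let all radii equal $1$. Give $X$ mass $n^{-2}$ at
$\frac34$, and divide the rest equally between $\frac18$ and $\frac38$. Let the
variance of $Y$ be $e^2$ at $\frac38$ and $1$ elsewhere. The minimal empirical
risk tends in probability to $2$ for trees that separate $\frac18$ from
$\frac38$, and to $1+\log\frac{1+e^2}{2}>2$ for the others. So, with
probability tending to one, $\hat T$ separates these points and its leaf
containing $\frac34$ holds no data. Every $\Omega\in(0,1]$ is then optimal on
that leaf, and the true risk tends to infinity as $\Omega\downarrow0$. A sample
size beyond which \eqref{eq:oracle} holds for every minimizer must therefore
depend on the law of $X$.

\section{Conclusions}

Both oracle inequalities for Go-CART follow, with their original constants,
from one Chernoff bound for a finite family of quadratic functions. The same
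bound, together with a comparison against a multiple of the identity, controls
the log-determinants of the minimizers. We have not considered the tree
partition consistency theorem of \citet{LCLW}, which is a separate result under
further assumptions on the model.

\appendix

\section{Proofs of Technical Results}

\subsection{Proof of Theorem~\ref{thm:pen}}

Adding $\kappa_n$ to the loss changes neither the estimator nor any excess
risk. We therefore take the loss to be $(Y-\mu)^T\Omega(Y-\mu)+g(\Omega)$,
where $g(\Omega)=\kappa_n-\log|\Omega|$. Leaves of probability zero almost
surely contain no data, and so contribute to neither risk.

Let $W=Y^TY/p$. For a leaf $A$, put $\tau_A=\E(W\mid X\in A)$, with $\tau_A=0$
if $\pi_A=0$, and put $a_A=\tau_A+\frac54$. With the four signs chosen
independently, define
\[
\cH_A=\bigl\{\pm(Y_k\pm B)(Y_\ell\pm B)\pm a_A:\ 1\le k,\ell\le p\bigr\},
\qquad
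\Delta_A=\max_{h\in\cH_A}(\En-\E)[hI_A].
\]
The family $\cH_A$ has at most $16p^2$ members and is closed under negation, so
$\Delta_A\ge0$.

\vskip5pt\noindent
{\bf Step 1: Convexity.} If $\|\mu\|_\infty\le B$, then $Y_k-\mu_k$ is a convex
combination of $Y_k\pm B$, and so $(Y_k-\mu_k)(Y_\ell-\mu_\ell)$ is a convex
combination of the products $(Y_k\pm B)(Y_\ell\pm B)$. If also
$\|\Omega\|_1\le1$ and $|s|\le a_A$, it follows that
$(Y-\mu)^T\Omega(Y-\mu)+s$ lies in the convex hull of $\cH_A$. Hence
\begin{equation}\label{eq:hull}
\Bigl|(\En-\E)\bigl[\{(Y-\mu)^T\Omega(Y-\mu)+s\}I_A\bigr]\Bigr|\le\Delta_A .
\end{equation}
Call $\theta\in\cM_T$ \emph{regular} if $|g(\Omega_j)|\le L_na_{\cX_j}$ on
every leaf of positive probability. Applying \eqref{eq:hull} to the loss
divided by $L_n$ gives
\begin{equation}\label{eq:dev}
|\hat R(T,\theta)-R(T,\theta)|\le L_n\sum_{A\in\Pi(T)}\Delta_A
\qquad\text{for all regular }\theta .
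\end{equation}

\vskip5pt\noindent
{\bf Step 2: One Chernoff bound.} For $h\in\cH_A$, the variable
$\xi=\xi_{h,A}=hI_A-\E(hI_A)$ has the form
\[
\xi=\pm Z_{k\ell}(A)\pm BZ_k(A)\pm BZ_\ell(A)\pm\tau_A(I_A-\pi_A)
+b\,(I_A-\pi_A),\qquad |b|\le B^2+\tfrac54 .
\]
Here $\tau_A(I_A-\pi_A)=\E\bigl(p^{-1}\sum_iZ_{ii}(A)\mid I_A\bigr)$, so by
Jensen's inequality this term obeys the same moment bounds as $Z_{k\ell}(A)$.
Minkowski's inequality and Assumption~\ref{as:moments} now give
\[
\|\xi\|_{L^2}\le2\sqrt{v_2}+2B\sqrt{v_1}+\tfrac12\bigl(B^2+\tfrac54\bigr)
\le\tfrac58C,\qquad \|\xi\|_{L^r}\le Kr\quad(r\ge3),
\]
where $K$ depends only on $B,M_1,M_2,v_1,v_2$. Since $\E\xi=0$,
$\frac12(\frac58)^2<\frac15$ and $r!\ge(r/e)^r$, there is
$\lambda_0=\lambda_0(C,K)>0$ such that
\[
\E e^{\lambda\xi}\le1+\frac{\lambda^2C^2}{5}+\sum_{r\ge3}(eK\lambda)^r
\le e^{\lambda^2C^2/4}\qquad(0\le\lambda\le\lambda_0).
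\]
For such $\lambda$, convexity of the exponential and independence of the
observations yield
\[
\E\exp\Bigl(\frac{n\lambda}{m_T}\sum_{A\in\Pi(T)}\Delta_A\Bigr)
\le\frac1{m_T}\sum_{A\in\Pi(T)}\sum_{h\in\cH_A}
\bigl(\E e^{\lambda\xi_{h,A}}\bigr)^n
\le16p^2e^{n\lambda^2C^2/4}.
\]
Set $c=C^2\lambda_0/2$. By (i) we may take $\lambda=2\epsilon_T/C^2$, and
Markov's inequality gives
\[
\PP\Bigl(\sum_{A\in\Pi(T)}\Delta_A>m_T\epsilon_T\Bigr)
\le16p^2e^{-n\epsilon_T^2/C^2}=2^{-[[T]]}\,\delta/3 .
\]
By \eqref{eq:kraft}, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:event}
\sum_{A\in\Pi(T)}\Delta_A\le m_T\epsilon_T\qquad\text{for all }T\in\cT_N .
\end{equation}
We work on this event from now on. The right side of \eqref{eq:dev} is then at
most $\pen(T)$.

\vskip5pt\noindent
{\bf Step 3: Minimizers are regular.} Let $\theta$ minimize $R(T,\cdot)$ or
$\hat R(T,\cdot)$, and let $A=\cX_j$ have $\pi_A>0$. By \eqref{eq:event} and
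(ii), $\Delta_A<\pi_A/4$. So \eqref{eq:hull}, with $\mu=0$ and $\Omega=\Id/p$,
gives
\[
\En\bigl[(W-\tau_A-\tfrac14)I_A\bigr]\le\Delta_A-\pi_A/4<0 .
\]
Thus $A$ contains data, and the mean of $W$ on $A$, whether true or empirical,
is at most $\tau_A+\frac14$. The pair $(\mu_j,\Omega_j)$ minimizes the
corresponding mean of the loss on $A$, and its loss is everywhere at least
$g(\Omega_j)$. By Assumption~\ref{as:radii}, the competitor
$(0,(L_{j,n}/p)\Id)$ has loss at most $L_n(W+1)$, and $g\ge-L_n$ on
$\Lambda_j$. Hence $-L_n\le g(\Omega_j)\le L_na_A$, and $\theta$ is regular.

\vskip5pt
To finish, take any $T$ and let $\theta_T$ minimize $R(T,\cdot)$. Since
$\hat\theta$ minimizes $\hat R(\hat T,\cdot)$, both $\theta_T$ and $\hat\theta$
are regular, and so
\[
R(\hat T,\hat\theta)\le\hat R(\hat T,\hat\theta)+\pen(\hat T)
\le\hat R(T,\theta_T)+\pen(T)\le R(T,\theta_T)+2\,\pen(T).
\]
This proves \eqref{eq:oracle}. For the last sentence of the theorem, take
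$\kappa_n=0$. Every $\theta$ is then regular, so Step~3 can be omitted, and it
is the only step that uses Assumption~\ref{as:radii} or (ii). \qed

\subsection{Proof of Theorem~\ref{thm:out}}

With $\epsilon_T$ computed from $(n/2,\delta/8)$, we have
$\phi_n(T)=L_nm_T\epsilon_T$. By Step~2, the event \eqref{eq:event} holds for
both $\cD_1$ and $\cD_2$ with probability at least $1-\delta$. On this event
all the $\theta_T$ and $\hat\theta_T$ are regular, as above. Then
\eqref{eq:dev} on $\cD_1$ gives
$R(T,\hat\theta_T)\le R(T,\theta_T)+2\phi_n(T)$, and \eqref{eq:dev} on $\cD_2$
gives
\[
R(\hat T,\hat\theta_{\hat T})-\phi_n(\hat T)
\le\hat R_{\rm out}(\hat T,\hat\theta_{\hat T})
\le\hat R_{\rm out}(T,\hat\theta_T)
\le R(T,\hat\theta_T)+\phi_n(T).
\]
Combining the two bounds and minimizing over $T$ completes the proof. \qed

\begin{thebibliography}{10}

\bibitem[Banerjee et~al.(2005)]{BAE}
Banerjee, O., d'Aspremont, A. and El~Ghaoui, L. (2005).
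Sparse covariance selection via robust maximum likelihood estimation.
arXiv:cs/0506023.

\bibitem[Barron(1991)]{Barron}
Barron, A.~R. (1991).
Complexity regularization with application to artificial neural networks.
In \emph{Nonparametric Functional Estimation and Related Topics}
(G.~Roussas, ed.) 561--576. Kluwer.

\bibitem[Barron and Cover(1991)]{BC}
Barron, A.~R. and Cover, T.~M. (1991).
Minimum complexity density estimation.
\emph{IEEE Transactions on Information Theory} \textbf{37} 1034--1054.

\bibitem[Boucheron et~al.(2013)]{BLM}
Boucheron, S., Lugosi, G. and Massart, P. (2013).
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press.

\bibitem[Cohen and Le~Pennec(2011)]{CL}
Cohen, S.~X. and Le~Pennec, E. (2011).
Conditional density estimation by penalized likelihood model selection and
applications. arXiv:1103.2021.

\bibitem[Greenshtein and Ritov(2004)]{GR}
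Greenshtein, E. and Ritov, Y. (2004).
Persistence in high-dimensional linear predictor selection and the virtue of
overparametrization. \emph{Bernoulli} \textbf{10} 971--988.

\bibitem[Juditsky and Nemirovski(2000)]{JN}
Juditsky, A. and Nemirovski, A. (2000).
Functional aggregation for nonparametric regression.
\emph{Annals of Statistics} \textbf{28} 681--712.

\bibitem[Liu et~al.(2010)]{LCLW}
Liu, H., Chen, X., Lafferty, J. and Wasserman, L. (2010).
Graph-valued regression. arXiv:1006.3972. Conference version in
\emph{Advances in Neural Information Processing Systems 23}.
Theorem numbers refer to the arXiv version.

\bibitem[Scott and Nowak(2006)]{SN}
Scott, C. and Nowak, R.~D. (2006).
Minimax-optimal classification with dyadic decision trees.
\emph{IEEE Transactions on Information Theory} \textbf{52} 1335--1353.

\bibitem[Xu et~al.(2026)]{XGT}
Xu, Z., Ghosh, S. and Tan, Y.~S. (2026).
On the statistical optimality of optimal decision trees. arXiv:2603.05340.

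\end{thebibliography}

\end{document}
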